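# Almost Efficient Mode Finding in GMMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that for a mixture of $k$ Gaussians with a common covariance, in any dimension, a point whose density is within a factor $1-\epsilon$ of the maximum can be found in randomized time $(\log(k/\epsilon))^{O(\log k)}$, up to a polynomial factor. Earlier high-dimensional algorithms were exponential in $1/\epsilon$. Hence mode finding is not NP-hard, even for exponentially small $\epsilon$, unless NP has randomized quasi-polynomial algorithms. For $\epsilon=1/k$ the running time is $k^{O(\log\log k)}$, and we prove this optimal under the exponential time hypothesis (ETH). Polynomial time achieves the ratio $k^{-\delta}$ for every fixed $\delta>0$, and under Gap-ETH it achieves no ratio $k^{-o(1)}$. These results answer the question of Luo, Musco and Widdershoven on the hardness of mode finding for the Gaussian kernel.

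## 1 Introduction

Finding the point of highest density of a Gaussian mixture model (GMM), or of a Gaussian kernel density estimate (KDE), is a basic task in statistics. In practice it is done with the mean shift iteration (Fukunaga and Hostetler, 1975), which may stop at a poor local maximum.

In high dimension, the best guarantees known to us come from dimensionality reduction. Lee, Li, Musco, Phillips and Tai (2021) obtain a constant-factor approximation in time $(\log k)^{O(\log^3k)}$, up to a polynomial factor. For accuracy $\epsilon$, their exponent also grows polynomially in $1/\epsilon$. Luo, Musco and Widdershoven (2023) extend this method to other kernels and prove that mode finding is NP-hard for the box kernel. They ask whether similar hardness holds for kernels used in practice, such as the Gaussian.

One would expect one of two answers: 1) Gaussian mode finding is NP-hard at high accuracy, or 2) it has a polynomial-time approximation scheme. We show that, under standard hypotheses, neither is correct. Up to polynomial factors, the running times are as follows.

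| Approximation ratio | Upper bound | Conditional lower bound |
|---|---|---|
| $k^{-\delta}$, small fixed $\delta$ | $k^{O(\log(1/\delta))}$ | $k^{\Omega(\log\log(1/\delta))}$ |
| constant | $k^{O(\log\log k)}$ | $k^{\Omega(\log\log\log k)}$ |
| $1-1/k$ | $k^{O(\log\log k)}$ | $k^{\Omega(\log\log k)}$ |
| $1-2^{-\mathrm{poly}(k)}$ | $k^{O(\log k)}$ | $k^{\Omega(\log\log k)}$ |

### 1.1 Background

There is a related result on the expressive power of neural networks. Jalali, Nuzman and Saniee (2019) show that a shallow network with moderate coefficients needs exponentially many nodes to reproduce a Gaussian function of $m$ variables, because each node accounts for an exponentially small part of it. They also show that $e^{O(m)}$ nodes suffice, by discretizing a Gaussian average of cosines.

Our bounds resemble this pair of statements read in reverse: $k$ nodes can keep up with a Gaussian function in about $\log k$ directions, and in no more. A GMM with a common covariance is a shallow network divided by $e^{\|x\|^2/2}$. Near its global maximum it can therefore be flat in only $O(\log k)$ directions, which leads to an algorithm. Conversely, it can be made flat in $\Omega(\log k)$ directions, which leaves room to encode a hard problem.

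The argument has the following parts:

- A bound on the contribution of each node at a point of nearly maximal density
- A randomized mean shift that lands near the global maximum with probability $k^{-O(\log\log k)}$
- A reduction of the remaining local problem to maximizing a polynomial in $O(\log k)$ variables
- A construction of KDEs with $2^{O(m)}$ points in $\mathbb R^m$ whose maxima encode formulas on $\Theta(m\log m)$ variables

### 1.2 Notations

The norm $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$, or the corresponding operator norm. The pairing $\langle u,v\rangle=\sum_iu_iv_i$ is bilinear, also over $\mathbb C$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

For a trigonometric polynomial $h(x)=\sum_{\xi\in\mathbb Z^m}\hat h(\xi)e^{\mathrm i\langle\xi,x\rangle}$, let $\|h\|_A=\sum_\xi|\hat h(\xi)|$. This norm is submultiplicative and is at least $\sup|h|$.

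Throughout, $k\ge2$ and
$$\ell=\lceil\ln 2k\rceil,$$
so that $2\le\ell\le3\ln k$ and $e^\ell\ge2k\ge4$.

### 1.3 GMMs and the mode finding problem

The input consists of rational weights $w_j>0$ and means $\mu_j\in\mathbb Q^n$, $j=1,\dots,k$, of total bit length $L$. They define
$$f(x)=\sum_{j=1}^kw_je^{-\|x-\mu_j\|^2/2},\qquad f^*=\max_xf(x).$$
Any common covariance is brought to this form by a linear change of variables. A KDE is the case of equal weights.

We fix a global maximizer $x^*$. An algorithm *achieves ratio* $\alpha$ if, with probability at least $2/3$, it returns a rational $x$ with $f(x)\ge\alpha f^*$. Running times count bit operations.

## 2 Connection between mode finding and shallow networks

The posterior distribution of the component at a point $x$ is
$$p_j(x)=w_je^{-\|x-\mu_j\|^2/2}/f(x).$$
Expanding the squares gives
$$\frac{f(x+v)}{f(x)}=\frac{Z_x(v)}{e^{\|v\|^2/2}},\qquad Z_x(v)=\sum_{j=1}^kp_j(x)\,e^{\langle\mu_j-x,v\rangle}.\tag{1}$$
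The function $Z_x$ is a network with one hidden layer of $k$ exponential nodes.

At $x=x^*$ this network lies below $e^{\|v\|^2/2}$ everywhere and touches it at the origin. A node with a long weight vector can stay below this envelope only if its coefficient is exponentially small. The envelope thus supplies the control on coefficients that has to be assumed in the lower bound of Jalali et al. The next lemma is the resulting pointwise counterpart of their node count.

**Lemma 1.** *If $f(x)\ge f^*/2$, then $p_j(x)\le2e^{-\|\mu_j-x\|^2/2}$ for every $j$, and*
$$\sum_jp_j(x)\,e^{\|\mu_j-x\|^2/(2\ell)}\le e,\qquad\sum_jp_j(x)\,\|\mu_j-x\|^2\le2\ell .$$

The last sum is the trace of $\nabla^2Z_x(0)$. So if the network matches the curvature of $e^{\|v\|^2/2}$ in $m$ orthogonal directions, then $k\ge e^{m/2-O(1)}$.

We also need to compare the unknown posterior $p(x^*)$ with one that we can compute.

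**Lemma 2.** *We have $x^*=\sum_jp_j(x^*)\mu_j$. Moreover, for every $x$,*
$$f(x)\ge e^{-\|x-x^*\|^2/2}f^*,\qquad \mathrm{KL}\big(p(x^*)\,\|\,p(x)\big)\le\tfrac12\|x-x^*\|^2 .$$

Both lemmas are proved in Appendix A.

## 3 Sufficiency of $k^{O(\log\log k)}$ time

### 3.1 Overview

Suppose that we could sample components from $p(x^*)$. By Lemmas 1 and 2, the average of $q$ sampled means would typically be at squared distance $O(\ell/q)$ from $x^*$. Guessing these samples costs $k^q$, which is too much.

Suppose, however, that we already hold a point $x$ at squared distance $O(\ell/q)$ from $x^*$. Then the divergence between $2q$ samples from $p(x^*)$ and $2q$ samples from $p(x)$ is $O(\ell)$, whatever $q$ is. Sampling from $p(x)$ therefore halves the squared distance with probability $k^{-O(1)}$. This suggests the following procedure.

- Choose $x_0$ uniformly among $\mu_1,\dots,\mu_k$.
- For $t=1,2,\dots$, draw $2^t$ independent indices from $p(x_{t-1})$, and let $x_t$ be the average of the corresponding means.

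**Lemma 3.** *For every $t\ge0$,*
$$\mathrm P\big[\|x_t-x^*\|^2\le4\ell\,2^{-t}\big]\ge e^{-(9t+1)\ell}.$$

The proof is in Appendix B. We run the procedure for only $O(\log\ell)$ rounds, and then switch to a local method whose cost depends mildly on $\epsilon$. This gives the main positive result.

**Theorem 1.** *There is a randomized algorithm that, given a mixture and $\epsilon\in(0,1)$, achieves ratio $1-\epsilon$ in time*
$$\big(\ell+\ln(1/\epsilon)\big)^{O(\ell)}\,\mathrm{poly}(L).$$
*In particular, for $\epsilon\ge k^{-O(1)}$ the time is $k^{O(\log\log k)}\,\mathrm{poly}(L)$.*

**Remark 1.** For $\epsilon=2^{-\beta}$ with an integer $\beta\ge1$, the time is $(L+\beta)^{O(\log L)}$. Suppose that mode finding, with $\beta$ given in unary, were NP-hard under polynomial-time Turing reductions. Then every problem in NP would have a randomized algorithm with running time $2^{O(\log^2N)}$ on inputs of length $N$.

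The local method is described by the next lemma.

**Lemma 4.** *There is an absolute rational constant $c>0$ with the following property. Let $\rho=c/(200\ell^4)$. Given a rational $y$ of bit length $\mathrm{poly}(L)$ with $\|y-x^*\|\le\rho$, one can compute a rational $x$ with $\ln f(x)\ge\ln f^*-\epsilon$, deterministically, in time $(\ell+\ln(1/\epsilon))^{O(\ell)}\mathrm{poly}(L)$.*

Its proof, in Appendix C, has these steps:

- Show that $\ln Z_y$ is holomorphic, with nearly constant Hessian, on a small complex ball.
- Use Lemma 1 to isolate $O(\ell)$ directions outside which mean shift is a contraction, and eliminate all the other directions.
- Approximate the resulting function of $O(\ell)$ variables by a polynomial.
- Maximize this polynomial.

Theorem 1 is deduced from Lemmas 3 and 4 in Appendix D.

## 4 Necessity of $k^{\Omega(\log\log k)}$ time

We now show that the exponent in Theorem 1 has the right order at inverse-polynomial accuracy. We use the hypothesis of Impagliazzo and Paturi (2001), in its randomized form.

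**Assumption 1 (ETH).** There is $c_0>0$ such that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas on $N$ variables in time $O(2^{c_0N})$.

For a function $h$ on $\mathbb R^m$, define
$$Th(x)=\mathrm E\,h(x+g),\qquad g\sim\mathcal N(0,I_m).$$
When $h\ge0$, this is a GMM with a continuum of components. Since $\mathrm E\,e^{\mathrm i\langle\xi,g\rangle}=e^{-\|\xi\|^2/2}$, the operator $T$ multiplies $\hat h(\xi)$ by $e^{-\|\xi\|^2/2}$. As in the sufficiency theorem of Jalali et al., exponentially many nodes are enough to replace the continuum.

**Lemma 5.** *Let $m$ be sufficiently large. Let $h\ge0$ be a trigonometric polynomial on $\mathbb R^m$, of degree at most $2^m$ in each variable, with $\|h\|_A\le2^m$. Then there are an explicit $\kappa>0$ and a KDE $f$ on $\mathbb R^m$ with $2^m\le k\le2^{29m}$ points, each with $O(m)$-bit coordinates, such that*
$$\big|\kappa f^*-\max_xTh(x)\big|\le2^{-m}.$$
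*The KDE is computed deterministically in time $2^{O(m)}$, using $2^{O(m)}$ evaluations of $h$ to $O(m)$ bits.*

See Appendix E for the proof.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\theta\in(0,1]$. No algorithm achieves ratio $1-\exp(-(\ln k)^\theta)$ in time $k^{o(\log\log k)}\,\mathrm{poly}(L)$, even for KDEs in dimension $O(\log k)$.*

The case $\theta=1$ is the ratio $1-1/k$. Theorems 1 and 2 therefore determine the complexity at this accuracy to be $k^{\Theta(\log\log k)}$. In particular, there is no fully polynomial approximation scheme.

**Proof of Theorem 2.** Consider a 3-CNF formula with $N$ variables and $M$ clauses. Let $\mathrm{OPT}$ be the largest number of clauses that can be satisfied simultaneously. We first describe an encoding that depends on an integer $s\ge1$.

Put $b=2^s$, and split the variables into $m=\lceil N/s\rceil$ blocks of size $s$, padding the last block. Identify the assignments to a block with $a\in\{0,\dots,b-1\}$, and define the shifted Fejér kernels
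$$K_a(t)=\frac1{b^2}\Big|\sum_{u=0}^{b-1}e^{\mathrm iu(t-2\pi a/b)}\Big|^2=\frac1{b^2}\sum_{|u|<b}(b-|u|)\,e^{\mathrm iu(t-2\pi a/b)} .$$
They satisfy $K_a\ge0$, $\sum_aK_a=1$, $K_a(2\pi a/b)=1$ and $\|K_a\|_A=1$.

A point $x\in\mathbb R^m$ thus defines a random assignment, in which the blocks are independent and block $i$ takes the value $a$ with probability $K_a(x_i)$. Every deterministic assignment arises from some $x$. Let $V_j(x)$ be the probability that clause $j$ is satisfied, and put $V=\sum_{j=1}^MV_j$. Then
$$\max_xV(x)=\mathrm{OPT}.\tag{2}$$

The function $V_j$ depends on at most three coordinates and is a sum of at most $b^3$ products of kernels. Hence $\|V_j\|_A\le b^3$, and all its frequencies satisfy $\|\xi\|^2\le3b^2$. Define the real trigonometric polynomial $W_j$ by $\hat W_j(\xi)=e^{\|\xi\|^2/2}\hat V_j(\xi)$. It depends on the same coordinates as $V_j$, and
$$TW_j=V_j,\qquad\|W_j\|_A\le b^3e^{3b^2/2}\le B:=16^{b^2}.\tag{3}$$

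Now remove repeated clauses, so that $M=O(N^3)$, and take $s=\lfloor(\theta/3)\log_2N\rfloor$. Then $m=\Theta(N/\log N)$ and $b^2\le N^{2\theta/3}$. Let
$$h=1+\frac1{MB}\sum_{j=1}^MW_j .$$
By (3), $h\ge0$ and $\|h\|_A\le2$. The degree of $h$ in each variable is less than $b$, and $h$ can be evaluated to $O(m)$ bits in time $\mathrm{poly}(N)$. By (2) and Lemma 5, we can construct a KDE with
$$\Big|\kappa f^*-1-\frac{\mathrm{OPT}}{MB}\Big|\le2^{-m}.$$

We have $\ln(MB)=O(N^{2\theta/3})=o(m^\theta)$ and $k\ge2^m$. So both $2^{-m}$ and $\epsilon=\exp(-(\ln k)^\theta)$ are $o(1/(MB))$. If $f(x)\ge(1-\epsilon)f^*$, it follows that
$$MB\,(\kappa f(x)-1)=\mathrm{OPT}+o(1).$$
Evaluating $f(x)$ therefore decides satisfiability.

Finally, $L=2^{O(m)}$. An algorithm as in the statement would thus decide satisfiability in time $2^{o(m\log m)}=2^{o(N)}$, contradicting Assumption 1. ∎

**Remark 2.** The reductions in this section and the next are deterministic. For deterministic algorithms, the deterministic forms of the assumptions suffice.

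## 5 The best ratio in polynomial time

Theorem 2 does not exclude a polynomial-time algorithm with ratio $1/2$. To treat coarse approximations, we use the gap version of ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Assumption 2 (Gap-ETH).** There are $c_0>0$, $\gamma\in(0,1)$ and $\Delta\ge1$ with the following property. Consider 3-CNF formulas with $N$ variables and $M$ clauses, in which each variable occurs in between $1$ and $\Delta$ clauses. No bounded-error randomized algorithm distinguishes $\mathrm{OPT}=M$ from $\mathrm{OPT}\le(1-\gamma)M$ in time $O(2^{c_0N})$.

The usual formulation requires only $M=O(N)$. It is equivalent to this one by the linear-size reduction of Papadimitriou and Yannakakis (1991).

**Theorem 3.**

1. *For $\delta\in(0,1)$, the ratio $k^{-\delta}$ is achievable in time $k^{O(\log(2/\delta))}\,\mathrm{poly}(L)$.*
2. *Under Assumption 2, there is $c_1>0$ such that, for every sufficiently small fixed $\delta>0$, no algorithm achieves ratio $k^{-\delta}$ in time $O(L^{c_1\ln\ln(1/\delta)})$. Consequently, no polynomial-time algorithm achieves a ratio $k^{-o(1)}$.*
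3. *Under Assumption 2, no algorithm achieves a positive constant ratio in time $k^{o(\log\log\log k)}\,\mathrm{poly}(L)$.*

*Parts 2 and 3 hold for KDEs in dimension $O(\log k)$.*

The proof is in Appendix F. It multiplies the clause perturbations instead of adding them, so that their effects accumulate in $\ln f$.

## 6 Related work

The closest works are Lee et al. (2021) and Luo et al. (2023). Both reduce the dimension by a random projection, to a value that is polynomial in $\log k$ and $1/\epsilon$. The reduction here is local and nonlinear, and its target dimension does not depend on $\epsilon$. Polynomial approximation followed by real algebraic decision procedures was already used by Lee et al. in low dimension.

The principle that a Gaussian in $m$ dimensions costs $e^{\Theta(m)}$ shallow nodes appears in Jalali et al. (2019), who in turn draw on Eldan and Shamir (2016). Their sufficiency proof is a random feature construction of the kind introduced by Rahimi and Recht (2007). Their statements concern mean squared error, so Lemma 5 is proved afresh in the form needed here.

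Several other ingredients are classical:

- The identity behind Lemma 2 expresses Gaussian mean shift as an EM algorithm (Carreira-Perpiñán, 2007). The procedure of Section 3 is a form of Monte Carlo EM (Wei and Tanner, 1990).
- Approximating a mean by a few samples is Maurey's method. Clustering algorithms that rely on a lucky sample include Inaba et al. (1994) and Kumar et al. (2004).
- Restricting a search to the large eigenvalues is in the spirit of subspace enumeration (Arora et al., 2010).
- The point set in Lemma 5 is a union of Korobov lattices, analyzed as in the small-bias construction of Alon et al. (1992).
- Packing logarithmically many Boolean variables into one variable is standard in slightly superexponential lower bounds (Lokshtanov et al., 2011).

A separate literature counts the local maxima of GMMs; see Edelsbrunner et al. (2013), Améndola et al. (2020), Nguyen (2026), and Améndola and Rodriguez (2026). The algorithm here needs no such count, since its analysis uses the global optimality of $x^*$.

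## 7 Remarks and conclusion

Under ETH, Gaussian mode finding at inverse-polynomial accuracy is neither solvable in polynomial time nor NP-hard, and its complexity is $k^{\Theta(\log\log k)}$. Under Gap-ETH, polynomial time reaches every ratio $k^{-\delta}$ and no ratio $k^{-o(1)}$.

Some questions remain. The upper and lower exponents match only when $\ln(1/\epsilon)=(\log k)^{\Theta(1)}$. In particular, for a constant ratio the exponent lies between $\log\log\log k$ and $\log\log k$. Theorem 1 approximates the value $f^*$ to any requested number of bits, but it does not decide exact comparisons between $f^*$ and a given number. Finally, (1) requires a common covariance. With unequal covariances the mixture is naturally a network with two hidden layers, and the algorithm does not apply.

## Appendices

### A Proofs of Lemmas 1 and 2

**Lemma 1.** Since $w_j\le f(\mu_j)\le f^*\le2f(x)$, we have $p_j(x)\le2e^{-\|\mu_j-x\|^2/2}$. Summing over the nodes,
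$$\sum_jp_j(x)\,e^{\|\mu_j-x\|^2/2}\le2k\le e^\ell .$$
Jensen's inequality for the concave functions $u^{1/\ell}$ and $\ln u$ gives the two remaining claims. ∎

**Lemma 2.** The first claim is the equation $\nabla f(x^*)=0$. Next,
$$\ln\frac{p_j(x^*)}{p_j(x)}=\ln\frac{f(x)}{f^*}+\frac12\|x-x^*\|^2+\langle x-x^*,x^*-\mu_j\rangle .$$
The last term has mean zero under $p(x^*)$. Therefore
$$\mathrm{KL}\big(p(x^*)\,\|\,p(x)\big)=\ln\frac{f(x)}{f^*}+\frac12\|x-x^*\|^2 .$$
The two inequalities follow from $\mathrm{KL}\ge0$ and $f(x)\le f^*$, respectively. ∎

### B Proof of Lemma 3

Let $\mathcal E_t$ be the event $\|x_t-x^*\|^2\le4\ell2^{-t}$. By Lemma 1, some mean lies within squared distance $2\ell$ of $x^*$. Hence $\mathrm P[\mathcal E_0]\ge1/k\ge e^{-\ell}$.

Fix $t\ge1$, put $q=2^t$, and condition on a value of $x_{t-1}$ for which $\mathcal E_{t-1}$ holds. The indices drawn in round $t$ have law $P=p(x_{t-1})^{\otimes q}$. We compare it with $Q=p(x^*)^{\otimes q}$.

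Under $Q$, the sampled means are independent with expectation $x^*$. Lemma 1 gives $\mathrm E_Q\|x_t-x^*\|^2\le2\ell/q$, so $Q(\mathcal E_t)\ge1/2$ by Markov's inequality. By Lemma 2,
$$\mathrm{KL}(Q\|P)\le q\cdot\frac12\cdot\frac{8\ell}{q}=4\ell .$$
The data processing inequality, applied to the indicator of $\mathcal E_t$, gives
$$\mathrm{KL}(Q\|P)\ge Q(\mathcal E_t)\ln\frac1{P(\mathcal E_t)}-\ln2 .$$
Hence $P(\mathcal E_t)\ge e^{-8\ell}/4\ge e^{-9\ell}$. Multiplying over the rounds proves the lemma. ∎

### C Proof of Lemma 4

We use the following theorem of Renegar (1992). Given $J$ polynomial inequalities in $d$ real variables, of degree at most $R\ge2$ and with $\beta$-bit integer coefficients, their solvability can be decided in $\mathrm{poly}(\beta)(JR)^{O(d)}$ bit operations.

Write $a_j=\mu_j-y$, $Z=Z_y$ and $v^*=x^*-y$. We will choose $c\le1/100$, so Lemma 2 gives $f(y)\ge f^*/2$, and Lemma 1 applies at $y$.

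*A complex neighborhood.* For $u\ge0$ and $i=1,2,3$ we have $u^ie^u\le9e^{u^2/2}$. Apply this with $u=\|a_j\|/\sqrt\ell$. For $v\in\mathbb C^n$ with $\|v\|\le\ell^{-1/2}$, Lemma 1 then gives
$$\|\nabla^iZ(v)\|\le\sum_jp_j(y)\|a_j\|^ie^{\|a_j\|/\sqrt\ell}\le25\,\ell^{i/2},\qquad i=1,2,3 .$$
Since $Z(0)=1$, we have $|Z(v)-1|\le1/4$ for $\|v\|\le1/(100\sqrt\ell)$. On this ball $\Lambda=\ln Z$ is holomorphic, $|\Lambda|\le1/2$, and $\|\nabla\Lambda\|=O(\sqrt\ell)$. By the chain rule, $\|\nabla^3\Lambda\|\le C_0\ell^{3/2}$ there, for an absolute constant $C_0$.

Fix a positive rational $c\le\min\{1/100,\,1/(6C_0)\}$ and put $r=c\ell^{-2}$, so that $\rho=r/(200\ell^2)$. With $\Sigma=\nabla^2\Lambda(0)$, we obtain
$$\|\nabla^2\Lambda(v)-\Sigma\|\le1/6\qquad(\|v\|\le r).\tag{4}$$

Let $G(v)=\Lambda(v)-\langle v,v\rangle/2$. On the ball $\|v\|\le r$ we have $|G|\le1$ and $\|\nabla G\|=O(\sqrt\ell)$. For real $v$, equation (1) says that $G(v)=\ln(f(y+v)/f(y))$. In particular,
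$$\nabla\Lambda(v^*)=v^*.\tag{5}$$

*Elimination of all but $O(\ell)$ directions.* The matrix $\Sigma$ is the covariance of the vectors $a_j$ under $p(y)$. It is positive semidefinite, with trace at most $2\ell$ by Lemma 1.

Let $d=\min\{n,8\ell\}$. Choose a real $n\times d$ matrix $U$ with orthonormal columns such that the projection $\Pi=I-UU^T$ satisfies $\|\Pi\Sigma\Pi\|\le1/3$. The top $d$ eigenvectors achieve this with $1/4$ in place of $1/3$. By (4),
$$\|\Pi\,\nabla^2\Lambda(v)\,\Pi\|\le\tfrac12,\qquad\|\nabla^2\Lambda(v)\|\le3\ell\qquad(\|v\|\le r).\tag{6}$$

Let $\mathcal D=\{t\in\mathbb C^d:|t_i|<4\text{ for all }i\}$. For $t\in\mathcal D$,
$$\|\rho Ut\|\le\rho':=4\rho\sqrt d\le\frac r{16\ell}.$$
On the ball $\mathcal B=\{z\in\Pi\mathbb C^n:\|z\|\le r/2\}$, define
$$\Phi_t(z)=\Pi\,\nabla\Lambda(\rho Ut+z).$$
By (6), this map is $\frac12$-Lipschitz. By (5) and (6),
$$\|\Phi_t(0)\|\le\rho+3\ell(\rho'+\rho)\le4\ell\rho'\le r/4 .$$
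So $\Phi_t$ maps $\mathcal B$ into itself and has a unique fixed point $z(t)$ there.

The iterates starting from $0$ are holomorphic in $t$, are real for real $t$, and converge uniformly at a geometric rate. Consequently
$$\psi(t)=G\big(\rho Ut+z(t)\big)$$
is holomorphic on $\mathcal D$, is real for real $t$, and satisfies $|\psi|\le1$.

The point $t^*=U^Tv^*/\rho$ lies in $[-1,1]^d$. By (5), the vector $\Pi v^*\in\mathcal B$ is a fixed point of $\Phi_{t^*}$. Hence $\rho Ut^*+z(t^*)=v^*$, and
$$\max_{t\in[-1,1]^d}\psi(t)=\ln\big(f^*/f(y)\big).\tag{7}$$

*Polynomial approximation.* Write $\psi(t)=\sum_\alpha\psi_\alpha t^\alpha$. The coefficients are real, and Cauchy's estimate gives $|\psi_\alpha|\le4^{-|\alpha|}$. For an integer $D\ge2$, put
$$S(t)=\sum_\alpha\psi_\alpha\,t^{\alpha\bmod D},$$
where each exponent is reduced modulo $D$. On $[-1,1]^d$,
$$|S-\psi|\le2\sum_{\alpha:\ \max_i\alpha_i\ge D}4^{-|\alpha|}\le2d\,4^{-D}(4/3)^d .$$
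This is at most $\epsilon/16$ for some $D=O(d+\ln(1/\epsilon))$.

The polynomial $S$ agrees with $\psi$ at the $D^d$ points whose coordinates are $D$-th roots of unity. Its coefficients are therefore the normalized discrete Fourier transform of these values. We compute each value by iterating $\Phi_t$, and obtain dyadic approximations to the coefficients with error at most $\epsilon/(16D^d)$ each. The resulting real polynomial $\tilde S$ satisfies $|\tilde S-\psi|\le\epsilon/8$ on $[-1,1]^d$.

*Maximization.* By bisection and Renegar's procedure, find a dyadic number $\tau$ with
$$\max_{[-1,1]^d}\tilde S-\epsilon/8\le\tau\le\max_{[-1,1]^d}\tilde S .$$
Then halve the cube repeatedly, always keeping a closed box that meets $\{\tilde S\ge\tau\}$, until every side is at most $\epsilon/(8d)$. Let $\hat t$ be the center of the last box.

Cauchy's estimate gives $|\partial_i\psi|\le1$ on $[-1,1]^d$. Therefore
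$$\psi(\hat t)\ge\tau-\epsilon/4\ge\max_{[-1,1]^d}\psi-\epsilon/2 .$$
Return $y+\rho U\hat t+z(\hat t)$, with $z(\hat t)$ computed accurately enough to change $G$ by at most $\epsilon/2$. By (7), this point has the required value.

*Precision and running time.* The matrix $U$ can be taken rational. Compute an approximate eigendecomposition of $\Sigma$, write its orthogonal factor as a product of Householder reflections, and round the reflection vectors. In polynomial time this gives an exactly orthogonal rational matrix that diagonalizes $\Sigma$ up to an error of $1/100$ in norm. The slack between $1/4$ and $1/3$ absorbs this error.

By Lemma 1, each term of $Z$ and of $\nabla Z$ is bounded by an absolute constant on $\|v\|\le r$. Also $|Z|\ge3/4$ there. So $G$ and $\nabla\Lambda$ can be evaluated to $\beta$ bits in time $\mathrm{poly}(L,\beta)$.

In each step of the iteration we round $\nabla\Lambda$ and then apply the rational matrix $\Pi$. The map $\Phi_t$ remains $\frac12$-Lipschitz for $\|z\|\le3r/4$. Hence errors of size $\eta\le r/8$ per step accumulate to at most $2\eta$. It follows that $O(d\log D+\log(n\ell/\epsilon))$ iterations and bits suffice for each value of $\psi$.

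The Fourier transform takes $D^{O(d)}$ operations at this precision. There are $O(d\log(2d/\epsilon))$ calls to Renegar's procedure, each with $2d+1$ inequalities of degree at most $dD$. The total time is
$$(dD)^{O(d)}\,\mathrm{poly}(L)\le(\ell+\ln(1/\epsilon))^{O(\ell)}\,\mathrm{poly}(L).\qquad∎$$

### D Proof of Theorem 1

Choose $t=O(\log\ell)$ with $4\ell2^{-t}\le\rho^2$. By Lemma 3, one run of the procedure in Section 3 ends within distance $\rho$ of $x^*$ with probability at least $\pi_t=e^{-(9t+1)\ell}$.

The iterates are averages of input means, so they are rational with bit length $\mathrm{poly}(L,t)$. At a rational point, $\ln f$ and the $p_j$ can be computed to $\beta$ bits in polynomial time, by first subtracting the largest of the exponents $\ln w_j-\|x-\mu_j\|^2/2$. A run draws at most $2^{t+1}$ indices. So sampling with $\beta=O(t\ell)$ bits changes its law by at most $\pi_t/2$ in total variation.

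Perform $\lceil4/\pi_t\rceil=\ell^{O(\ell)}$ independent runs. With probability at least $1-e^{-2}$, one of them ends within distance $\rho$ of $x^*$. Apply the algorithm of Lemma 4 to every endpoint with accuracy $\epsilon/2$, abandoning any call that fails or exceeds its time bound.

Evaluate $\ln f$ at all returned points with error at most $\epsilon/4$, and output the best. If some run succeeded, the output satisfies $f(x)\ge e^{-\epsilon}f^*\ge(1-\epsilon)f^*$. The running time is $\ell^{O(\ell)}$ times a bound of the form given in Lemma 4. ∎

### E Proof of Lemma 5

We use two elementary bounds, valid for all real $u$:
$$\sum_{j\in\mathbb Z}e^{-j^2/4}\le5,\qquad\sum_{j\in\mathbb Z}e^{-(u-2\pi j)^2/4}\le2.\tag{8}$$

*A periodic mixture.* Find a prime $q\in[2^{6m},2^{6m+1}]$ by trial division. For $\sigma,\tau\in\mathbb F_q$, let
$$\nu_{\sigma,\tau}=\frac{2\pi}q\,(\sigma,\sigma\tau,\dots,\sigma\tau^{m-1})\in[0,2\pi)^m,$$
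with the entries reduced modulo $q$. For $\alpha\in\mathbb Z^m$, put
$$\chi(\alpha)=q^{-2}\sum_{\sigma,\tau}e^{\mathrm i\langle\alpha,\nu_{\sigma,\tau}\rangle}.$$
Summing over $\sigma$ first shows that $\chi(\alpha)$ is the fraction of $\tau\in\mathbb F_q$ with $\sum_i\alpha_i\tau^{i-1}=0$. Hence $\chi(\alpha)=1$ if $\alpha\equiv0\pmod q$, and $0\le\chi(\alpha)\le m/q$ otherwise.

Let $\lambda=(2\pi)^{m/2}q^{-2}$, and define
$$F_1(x)=\lambda\sum_{\sigma,\tau}\sum_{z\in\mathbb Z^m}h(\nu_{\sigma,\tau})\,e^{-\|x-\nu_{\sigma,\tau}-2\pi z\|^2/2}.$$
Poisson summation gives
$$F_1(x)=\sum_{\xi,\zeta\in\mathbb Z^m}\hat h(\zeta)\,\chi(\zeta-\xi)\,e^{-\|\xi\|^2/2}e^{\mathrm i\langle\xi,x\rangle}.$$
The terms with $\xi=\zeta$ add up to $Th(x)$. In every other nonzero term, either $\chi(\zeta-\xi)\le m/q$ or $\|\xi\|\ge q-2^m\ge q/2$. By (8), for large $m$,
$$\sup|F_1-Th|\le2^m5^m\big(m/q+e^{-q^2/16}\big)\le2^{-m}/4 .$$

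*Truncation.* Let $F_2$ consist of the terms of $F_1$ with $\sum_i|z_i|\le3m$. There are at most $2^m\binom{4m}m\le2^{5m}$ such vectors $z$. Because $h\ge0$, we have $F_2\le F_1$ everywhere.

An omitted $z$ has $\|z\|>3\sqrt m$. For $x\in[0,2\pi]^m$ this implies $\|x-\nu_{\sigma,\tau}-2\pi z\|\ge4\pi\sqrt m$. On this cube, (8) therefore gives
$$F_1-F_2\le(2\pi)^{m/2}\,2^m\,2^m\,e^{-4\pi^2m}\le2^{-m}/4 .$$
The periodic function $F_1$ attains its maximum on the cube. So the maxima of $F_1$ and $F_2$ over $\mathbb R^m$ differ by at most $2^{-m}/4$.

*Equal weights and rational points.* The number of terms of $F_2$, multiplied by $\lambda$, is at most $2^{7m}$. Put $H=2^{10m}$. Replace each $h(\nu_{\sigma,\tau})$ by $n_{\sigma,\tau}/H$, where $n_{\sigma,\tau}$ is a positive integer within $2$ of $Hh(\nu_{\sigma,\tau})$. This changes $F_2$ by at most $2^{1-3m}$ everywhere.

Now replace each center by $n_{\sigma,\tau}$ rational points within distance $2^{-11m}$ of it. The Gaussian kernel is 1-Lipschitz and the total weight is at most $2^{8m+1}$, so this costs at most another $2^{1-3m}$.

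The result is $\kappa f$, where $\kappa=\lambda/H$ and all weights of $f$ equal $1$. For large $m$, the errors add up to at most $2^{-m}$, and
$$2^m\le q^2\le k\le q^2\,2^{5m}\,2^{11m+1}\le2^{29m}.$$
Each step takes time $2^{O(m)}$, with an absolute constant in the exponent. ∎

### F Proof of Theorem 3

*Part 1.* Take $t=\lceil\log_2(12/\delta)\rceil$. On the event of Lemma 3, Lemma 2 and the bound $\ell\le3\ln k$ give
$$f(x_t)\ge e^{-2\ell2^{-t}}f^*\ge k^{-\delta/2}f^*.$$
As in Appendix D, perform $\lceil4e^{(9t+1)\ell}\rceil=k^{O(\log(2/\delta))}$ runs. Evaluate $\ln f$ at their endpoints with error at most $(\delta/4)\ln k$, and return the best.

*The reduction for parts 2 and 3.* Take a formula as in Assumption 2, so that $N/3\le M\le\Delta N$. Use the encoding from the proof of Theorem 2, with $1\le s\le\frac13\log_2\ln N$. In this range $B=N^{o(1)}$. Put
$$\eta=\frac{\gamma}{6\Delta sB^2},\qquad h=\prod_{j=1}^M(1+\eta W_j).$$
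Since $\eta B\le1/2$, the function $h$ is positive. Moreover,
$$\|h\|_A\le e^{\eta BM}\le e^{N/(6s)}\le2^m .$$
Its degree in each variable is at most $\Delta sb$, and it can be evaluated to $O(m)$ bits in time $\mathrm{poly}(N)$. So Lemma 5 applies for large $N$.

We claim that, for every $x$,
$$|\ln Th(x)-\eta V(x)|\le\tfrac32\Delta sB^2\eta^2M=\gamma\eta M/4.\tag{9}$$
For the lower bound, use Jensen's inequality, equation (3), and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. They give
$$\ln Th(x)\ge\sum_j\mathrm E\ln\big(1+\eta W_j(x+g)\big)\ge\eta V(x)-\eta^2B^2M .$$

For the upper bound, let $Y=\sum_jW_j(x+g)$. Then $\mathrm EY=V(x)$ and $Th(x)\le\mathrm Ee^{\eta Y}$. Let $d_i\le\Delta s$ be the number of clauses meeting block $i$, so that $\sum_id_i\le3M$. Changing $g_i$ alone changes $Y$ by at most $2Bd_i$. The bounded differences inequality, in its moment generating form (McDiarmid, 1989), gives
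$$\ln\mathrm Ee^{\eta(Y-\mathrm EY)}\le\frac{\eta^2}8\sum_i(2Bd_i)^2\le\tfrac32\Delta sB^2\eta^2M .$$
This proves (9).

Put $A=\eta M(1-3\gamma/4)\ge0$ and
$$\Gamma=\frac{\gamma\eta M}2\ge\frac{\gamma^2m}{72\Delta B^2}.$$
Note that $\Gamma\to\infty$ as $N\to\infty$. By (2), (9) and Lemma 5,
$$\mathrm{OPT}=M\ \Rightarrow\ \kappa f^*\ge\tfrac12e^{A+\Gamma},\qquad\mathrm{OPT}\le(1-\gamma)M\ \Rightarrow\ \kappa f^*\le2e^A .$$
For large $N$, an algorithm that achieves ratio at least $e^{-\Gamma/2}$ therefore distinguishes the two cases.

*Part 2.* Since $\ln k\le29m$, there is $c_2=c_2(\gamma,\Delta)>0$ such that $k^{-\delta}\ge e^{-\Gamma/2}$ whenever $\delta\le c_2/B^2$. Given a small fixed $\delta$, choose the largest $s$ with $B^2=256^{4^s}\le c_2/\delta$. Then $s$ does not depend on $N$, and $s=\Theta(\ln\ln(1/\delta))$.

An algorithm with running time $O(L^a)$ would distinguish the two cases in time $O(2^{C(a+1)N/s})$, where $C$ is absolute. Assumption 2 forces $a+1\ge c_0s/C$, which proves the first statement. A polynomial-time algorithm with ratio $k^{-o(1)}$ would achieve $k^{-\delta}$ for every fixed $\delta$ and all large $k$, with a single exponent $a$. This is impossible.

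*Part 3.* Take $s=\lfloor\frac13\log_2\ln N\rfloor$, so that $m=\Theta(N/\log\log N)$. Any positive constant ratio eventually exceeds $e^{-\Gamma/2}$. The running time in the statement would be $2^{o(m\log\log m)}=2^{o(N)}$, contradicting Assumption 2. ∎
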